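# Bounded Memory and Liapunov Functions in Total Return Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Preliminaries

This paper determines when a bounded memory is enough to control the total return together with the tail of the lifetime, or of a total cost.

Van Hee, Hordijk and van der Wal [8] obtain convergence of successive approximations, at rate $1/a_n$, from the finiteness of a weighted sum $\sum_n a_n\mathbb E|r(X_n,Y_n)|$. They relate this condition to the Liapunov functions of Hordijk [9]. Both conditions are imposed on all strategies at once. In many models, however, some strategies are unstable and one knows only that a good strategy exists. That strategy may use the whole history, and then it provides no Liapunov function. We show that, for the lifetime, one bit of memory can take the place of the history, and we find all weights for which this is so.

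The model is as follows. The state space $E$ is countable. The action space $A$ is any measurable space with measurable points. Action $d$ in state $i$ yields a reward $r(i,d)$ and a cost $c(i,d)$, and leads to state $j$ with probability $p(j|i,d)$. These functions are measurable. With probability $1-\sum_jp(j|i,d)$ the process ends. Strategies $\pi$ may be randomized and history dependent. We write $X_n$ and $Y_n$ for the state and the action at time $n$, $T\le\infty$ for the number of actions taken, and

$$v(i,\pi):=\mathbb E_{i,\pi}\sum_{n<T}r(X_n,Y_n),\qquad C:=\sum_{n<T}c(X_n,Y_n).$$

Functions of $X_n$ are zero for $n\ge T$. Every model is assumed to satisfy

$$\delta:=\inf c>0,\qquad u(i):=\sup_\pi\mathbb E_{i,\pi}\sum_{n<T}r^+(X_n,Y_n)<\infty\quad(i\in E),\tag{1.1}$$

$$\lim_{n\to\infty}\mathbb E_{i,\pi}u(X_n)=0\quad\text{whenever }\mathbb P_{i,\pi}(T<\infty)=1.\tag{1.2}$$

Condition (1.2) holds if $r\le0$, if $u$ is bounded, or if the positive rewards satisfy the strong convergence condition of [8]. No compactness or continuity is assumed.

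A *weight* is a nondecreasing, right continuous, unbounded function $a:[0,\infty)\to(0,\infty)$. We put $\varphi(t):=\int_0^ta(s)\,ds$. The weight is *doubling* if for some $D\ge2$

$$a(2t)\le Da(t)\quad\text{for all }t\ge0 .$$

If $c\equiv1$ and $a(t)=a_{\lfloor t\rfloor}$, then $\mathbb E\varphi(C)=\sum_na_n\mathbb P(T>n)$, the weighted sum of [8] for unit rewards. Moments of any order $k>1$ are included too. Take $a(t)=\delta^{k-1}$ for $t<\delta$ and $a(t)=kt^{k-1}$ otherwise. Then $\varphi(C)=C^k$ and $D=\max(2,k2^{k-1})$.

A strategy has *$m$ memory states* if it works with a register taking values in $\{1,\dots,m\}$ in the following way.

- The law of the first value depends only on the initial state.
- The law of the action depends only on the current state and value.
- The law of the next value depends only on the current state, value and action, and on the next state.

None of these laws may depend on time. So $m=1$ gives the randomized stationary strategies.

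We call a pair $(m,\kappa)$, with $\kappa>0$, *sufficient* for the weight $a$ if every model has a strategy $\sigma$ with $m$ memory states such that

$$v(i,\sigma)-\kappa\,\mathbb E_{i,\sigma}\varphi(C)\ \ge\ v(i,\pi)-\mathbb E_{i,\pi}\varphi(C)\quad\text{for all }i\in E\text{ and all }\pi.\tag{1.3}$$

Thus one strategy must serve all initial states, and the constant $\kappa$ affects only the penalty. For $r\equiv0$, (1.3) says that $\sigma$ minimizes $\mathbb E\varphi(C)$ up to the factor $1/\kappa$. Exact optimality requires unbounded memory even when there is only one state.

**Example 1.1.** Let $E=\{1\}$, $A=\{1,2\}$, $p(1|1,1)=1-\eta$, $p(1|1,2)=0$, $r\equiv\theta>0$ and $c\equiv1$, where $0<\eta<1$. The right side of (1.3) is $\mathbb E[\theta T-\varphi(T)]$. To maximize it one counts the steps until the weight passes $\theta$, and then takes action 2.

The main result, theorem 4.1, is the following alternative.

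- If $a$ is doubling, then $(2,\kappa)$ is sufficient for some $\kappa>0$, and $(m,1-\varepsilon)$ is sufficient with $m$ polynomial in $1/\varepsilon$. The constants depend on $D$ alone.
- If $a$ is not doubling, then no pair is sufficient.

In particular, in every model a moment of the total cost can be minimized to within a factor $1+\varepsilon$ with $O(\log(1/\varepsilon))$ bits of memory.

For the expected total return in positive models, Ornstein [16] proved that one stationary strategy is nearly optimal, in the multiplicative sense, for all initial states. Theorem 4.1 is a result of this type for nonlinear criteria. Exponential utilities also admit dynamic programming on $E$ itself [10], and Marthe, Garivier and Vernade [13] show that essentially no other nonlinear criterion does. The standard remedy is to add the accumulated cost to the state, as in Bäuerle and Rieder [2]. This needs infinite memory or, after rounding, a memory that grows with the range of the costs. Another approach is to approximate the criterion by a nested one [11]. I know of no earlier bound on the memory for (1.3), or for moments, that is independent of the model.

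Small memories are known to suffice for some other criteria. Examples are the variance of the average reward in finite models [3], and Büchi objectives when a step counter is also available [12]. Finite memory can fail for criteria based on the limit inferior of the payoffs [14].

Several of our tools are borrowed. Randomized counting goes back to Morris [15], and Hansen, Ibsen-Jensen and Neyman [7] use it to play stochastic games with $O(\log n)$ memory states up to time $n$. The stopping time estimates of section 2 follow the methods of Garsia [6] and Burkholder [4]. The new step is to confine the counter to a window of fixed width. The position of the window depends on the state and is determined by the behaviour of the resulting strategy itself.

Section 2 treats the counter, and section 3 the window. The main theorem and a lower bound for the memory are proved in section 4. In section 5 we derive a converse Liapunov theorem and apply it to successive approximations. Section 6 contains a model in which two memory states succeed and one does not.

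We end with some notation. For a doubling weight, $K$ denotes a constant that depends only on $D$ and may change from line to line. With $\gamma:=\log_2D$ we have, for $t\ge0$ and $z\ge1$,

$$a(zt)\le Dz^\gamma a(t),\qquad \varphi(t)\le ta(t)\le2D\varphi(t),\qquad\varphi(zt)\le z^{2D}\varphi(t).\tag{1.4}$$

The second statement uses $\varphi(t)\ge\frac t2a(\frac t2)$, and the third follows from it by integration. Distinguishing the cases $y\ge zx$ and $y<zx$ gives

$$xa(y)\le\frac{2D}z\varphi(y)+2D^2z^\gamma\varphi(x)\qquad(x,y\ge0,\ z\ge1).\tag{1.5}$$

Finally, $\varphi(x)+\varphi(y)\le\varphi(x+y)$ by convexity.

## 2. Random Clocks

In this section and the next, $a$ is a doubling weight. We fix $0<\varepsilon\le\frac14$, a number $\lambda$ with $1+\varepsilon\le\lambda\le4D$, and an integer $N\ge1$.

Define

$$t_0:=0,\qquad w_l:=a(t_l),\qquad t_{l+1}:=\min\{t\mid a(t)\ge\lambda w_l\}.$$

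The points of $[t_l,t_{l+1})$ are said to have *level* $l$. On this interval we put $\bar a:=w_l$. Then

$$\bar a\le a\le\lambda\bar a,\qquad \lambda w_l\le w_{l+1}\le Da(t_{l+1}/2)\le\lambda Dw_l .$$

Let $\Delta_0:=w_0$ and $\Delta_l:=w_l-w_{l-1}$. Then $\Delta_l\ge\varepsilon w_l/2$, and

$$\frac{\varphi(x)}\lambda\le\sum_l\Delta_l(x-t_l)^+\le\varphi(x),\qquad\sum_{l:\ \varepsilon t_l\le x}\Delta_lt_l\le\frac x\varepsilon\,a\Big(\frac x\varepsilon\Big)\le K\varepsilon^{-\gamma-1}\varphi(x).\tag{2.1}$$

Divide each interval $[t_l,t_{l+1})$ into $N$ equal parts, and call the left end points *readings*. The *clock* $(\tau(s))_{s\ge0}$ is the Markov process that jumps from a reading $t$ to the next reading $t'$ at rate $1/(t'-t)$. It does not explode, and $\tau(s)-s$ is a local martingale.

Let $H_l$ be the first time at which $\tau\ge t_l$. From a reading $t\le t_l$, the time needed to reach $t_l$ is a sum of independent exponential variables with means at most $t_l/N$. So this time has

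$$\text{mean }t_l-t\quad\text{and variance at most }t_l^2/N.\tag{2.2}$$

A *stopping rule* is a finite random time $S$ such that $\{S\le s\}$ is determined by the clock up to time $s$ and by a random element independent of the clock. We define the *charge* and the *lag* by

$$J(S):=\int_0^S\bar a(\tau(s))\,ds=\sum_l\Delta_l(S-H_l)^+,\qquad\Lambda(S):=\sum_l\Delta_l\big(\min(S,H_l)-(1+\varepsilon)t_l\big)^+ .$$

The charge is the clock's estimate of $\varphi(S)$. In the next two lemmas the clock starts at a reading $t$, and $S$ is any stopping rule.

**Lemma 2.1.**

(i) $\mathbb E\varphi(\tau(S))\le\varphi(t)+\lambda\,\mathbb EJ(S)$.

(ii) $\mathbb E\varphi(S)\le K\,\mathbb E\varphi(\tau(S))$.

(iii) $\mathbb EJ(S)\le K\,\mathbb E\varphi(S)+K\varphi(t)$.

**Proof.** By monotone convergence we may replace $S$ by $\min(S,n,H_n)$, so that all variables are bounded.

At a reading $x$ with successor $x'$, the expected rate of increase of $\varphi(\tau)$ is $(\varphi(x')-\varphi(x))/(x'-x)\le\lambda\bar a(x)$. This gives (i).

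By the martingale property, and by (1.5) with $z=4D$,

$$\mathbb E\varphi(S)=\mathbb E\int_{(0,S]}a(s)\,d\tau(s)\le\mathbb E[\tau(S)a(S)]\le\tfrac12\mathbb E\varphi(S)+K\,\mathbb E\varphi(\tau(S)).$$

This gives (ii).

Finally, (1.5) with $z=4D\lambda$ yields $J(S)\le Sa(\tau(S))\le\varphi(\tau(S))/(2\lambda)+K\varphi(S)$. Taking expectations and using (i), we get (iii). $\square$

For $\lambda$ near 1 and $N$ large, the estimate is almost exact.

**Lemma 2.2.**

(i) $\varphi(S)\le\lambda(1+\varepsilon)^{2D}\,[J(S)+\Lambda(S)]$.

(ii) $\mathbb E\Lambda(S)\le K\varepsilon^{-\gamma-1}N^{-1/2}\,\mathbb E\varphi(S)$.

(iii) If $N\ge\varepsilon^{-\gamma-4}$, then $\mathbb EJ(S)\le(1+K\varepsilon)\,\mathbb E\varphi(S)+K\varepsilon^{-\gamma-1}\varphi(t)$.

**Proof.** (i) By (2.1),

$$J(S)+\Lambda(S)\ge\sum_l\Delta_l\big(S-(1+\varepsilon)t_l\big)^+\ge\lambda^{-1}\varphi\big(S/(1+\varepsilon)\big).$$

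Now use (1.4).

(ii) The $l$-th term of $\Lambda(S)$ vanishes unless $S>\varepsilon t_l$, and this event is known at time $\varepsilon t_l$. Given the past at that time, (2.2) shows that $(H_l-(1+\varepsilon)t_l)^+$ has expectation at most $t_lN^{-1/2}$. Hence

$$\mathbb E\Lambda(S)\le N^{-1/2}\sum_l\Delta_lt_l\,\mathbb P(S>\varepsilon t_l),$$

and (2.1) applies.

(iii) Let $F_l$ be the event $H_l<\min(S,(1-3\varepsilon)t_l)$. Then

$$(S-H_l)^+\le\big(S-(1-3\varepsilon)t_l\big)^++t_l1_{F_l}.$$

Multiply by $\Delta_l$ and sum. The first terms contribute at most $\varphi(S/(1-3\varepsilon))\le(1+K\varepsilon)\varphi(S)$. By (2.1), the second terms with $\varepsilon t_l\le t$ contribute at most $K\varepsilon^{-\gamma-1}\varphi(t)$.

Now let $\varepsilon t_l>t$, and let $\nu$ be the first time at which $\tau\ge\varepsilon t_l$. Then $\tau(\nu)\le\varepsilon t_l+t_l/N\le2\varepsilon t_l$. On $F_l$ we have $\nu<S$ and $H_l-\nu<(1-3\varepsilon)t_l$. The strong Markov property, (2.2) and Chebyshev's inequality give

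$$\mathbb P(F_l)\le\frac{\mathbb P(\nu<S)}{N\varepsilon^2}\le\frac{\mathbb P(\tau(S)\ge\varepsilon t_l)}{N\varepsilon^2}.$$

By (2.1) these $l$ contribute in expectation at most $K\varepsilon^{-\gamma-3}N^{-1}\mathbb E\varphi(\tau(S))$. By lemma 2.1 (i) and (iii), this is at most $K\varepsilon[\mathbb E\varphi(S)+\varphi(t)]$. $\square$

Thus, for all initial readings $t$ and all stopping rules,

$$\mathbb EJ(S)\le\alpha\,\mathbb E\varphi(S)+\beta\varphi(t).\tag{2.3}$$

We may always take $\alpha=\beta=K$. If $N\ge\varepsilon^{-\gamma-4}$ we may take $\alpha=1+K\varepsilon$ and $\beta=K\varepsilon^{-\gamma-1}$.

## 3. Strategies with a Moving Window

In this section the rewards are replaced by a measurable loss function $q\ge0$, with total loss $L:=\sum_{n<T}q(X_n,Y_n)$. We fix $\alpha,\beta>0$ satisfying (2.3), an integer $R$ with $\lambda^R\ge4D$, and a number $B\ge16D^4$. Put

$$V(i):=\inf_\pi\mathbb E_{i,\pi}[L+\alpha\varphi(C)],\qquad E':=\{i\mid V(i)<\infty\}.$$

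We first choose an action for each state and reading. The symbol $\mathbb E_t$ refers to the clock started at $t$.

**Lemma 3.1.** There is a function $V(i,t)$, nondecreasing in the reading $t$, with

$$V(i)\le V(i,t)\le V(i)+\beta\varphi(t),\tag{3.1}$$

and with the following property. For each $i\in E'$ and each reading $t$ there is an action $d=f(i,t)$ such that, with $c=c(i,d)$,

$$V(i,t)\ge q(i,d)+(1-\varepsilon)\,\mathbb E_tJ(c)+\sum_jp(j|i,d)\,\mathbb E_tV(j,\tau(c)).\tag{3.2}$$

**Proof.** Let $g_t(\infty):=\infty$ and

$$g_t(x):=\sup_{S\le x}\mathbb E_t[J(S)+\alpha\varphi(x-S)],$$

where the supremum is over stopping rules. This is nondecreasing in $x$. The choice $S=0$, inequality (2.3) and the superadditivity of $\varphi$ give

$$\alpha\varphi(x)\le g_t(x)\le\alpha\varphi(x)+\beta\varphi(t).$$

The function $g_t(x)$ is also nondecreasing in $t$. To see this, let $H$ be the time at which a clock started at $t$ reaches $t'>t$. Then $\tau(H+\cdot)$ is a clock started at $t'$. It dominates $\tau$ and is independent of the path before $H$. So every stopping rule for $\tau$ is also one for $\tau(H+\cdot)$, with at least the same charge.

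Considering rules that first wait for a time $c$, we find

$$g_t(c+x)\ge\mathbb E_t\big[J(c)+g_{\tau(c)}(x)\big].$$

Now define $V(i,t):=\inf_\pi\mathbb E_{i,\pi}[L+g_t(C)]$. Monotonicity and (3.1) are clear. Condition on the first action and the next state, and use the last inequality. This shows that $V(i,t)$ is at least the infimum over $d$ of the right side of (3.2) with $1$ in place of $1-\varepsilon$. Since $\mathbb E_tJ(c)\ge\delta w_0$, any action within $\varepsilon\delta w_0$ of this infimum satisfies (3.2). $\square$

By (3.2) the actions $f(i,t)$ never lead out of $E'$. For the rest of this section we work on $E'$.

Let $\chi$ be the continuous function that equals 1 on $[-\frac25,\frac25]$, vanishes outside $(-\frac35,\frac35)$, and is linear on the two remaining intervals. Let $\zeta$ be the continuous function that vanishes on $[\frac15-R,\frac45]$, equals 1 outside $(-R,1)$, and is linear on the two remaining intervals.

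Take any function $\rho:E'\to[0,\infty)$. To *reset* the clock in state $i$ means to set it to $t_l$, where $l$ is drawn with probability $\chi(\rho(i)-l)$. The strategy $\sigma_\rho$ begins with a reset, and then repeats the following steps.

1. In state $i$, with reading $t$, take the action $d=f(i,t)$.
2. Let the clock run for a time $c(i,d)$. Let $l$ be the level it reaches.
3. If the process continues in state $j$, reset the clock with probability $\zeta(\rho(j)-l)$.

Whenever an action is taken in state $j$, the level lies in $(\rho(j)-1,\rho(j)+R)$. This interval contains at most $R+1$ integers. So $\sigma_\rho$ has $(R+1)N$ memory states, which number the readings that are possible in the current state.

A reset from level $l$ to level $l'$ in state $j$ satisfies $|\rho(j)-l'|<\frac35$. It is therefore of one of two kinds:

$$\textit{upward: }\ \rho(j)>l+\tfrac45\text{ and }l'\ge l+1;\qquad\textit{downward: }\ \rho(j)<l-R+\tfrac15\text{ and }l'\le l-R.\tag{3.3}$$

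We choose $\rho$ in truncated models first. Let $E_n$ be finite sets increasing to $E'$. For $n\ge\max(2,\delta)$, the *$n$-th truncated model* has state space $E_n$, costs $\min(c,n)$, losses $q$, and transition probabilities $(1-\frac1n)p(j|i,d)$ for $j\in E_n$. We keep the functions $V$ and $f$ of the original model. Truncation can only decrease the right side of (3.2), so (3.2) remains true.

Let $\psi$ be the function that vanishes on $[0,w_0]$, satisfies $\psi(w_l)=l$, and is linear on each $[w_l,w_{l+1}]$.

**Lemma 3.2.** In each truncated model there is a function $\rho$ with

$$\rho(i)=\psi\big(B^{-1}\,\mathbb E_{i,\sigma_\rho}a(C)\big)\quad\text{for all }i\in E_n.\tag{3.4}$$

**Proof.** Under every strategy, $C\le nT$ and $\mathbb P(T>s)\le(1-\frac1n)^s$. Since $a$ grows at most polynomially, the right side of (3.4) is bounded by a number $\bar\rho$ that does not depend on $\rho$.

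For $\rho\in[0,\bar\rho]^{E_n}$, actions are taken at only finitely many pairs of a state and a reading. The transition probabilities between these pairs are continuous in $\rho$. By the uniform tail bound, the right side of (3.4) is continuous in $\rho$ as well. Brouwer's fixed point theorem now applies. $\square$

Fix a truncated model, a solution $\rho$ of (3.4) and an initial state $i$. All expectations below refer to $\sigma_\rho$.

The resets divide the process into *segments* $k=0,1,\dots$. Segment $k$ begins with the reading $b_k$, has total cost $S_k$, and ends with the reading $e_k$. Given the history up to its beginning, $S_k$ is a stopping rule for a clock started at $b_k$. Let $J_k$ and $\Lambda_k$ be the corresponding charge and lag. We call a segment *raised* if it is the first one or begins with an upward reset. Put

$$\Phi:=\mathbb E\varphi(C),\qquad I:=\mathbb E\sum_kJ_k,\qquad\Theta:=\mathbb E\sum_{k\text{ raised}}\varphi(b_k).$$

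The $b_k$ are bounded, there are at most $T$ segments, and $\sum_k\varphi(S_k)\le\varphi(C)$. So by lemma 2.1 these three quantities are finite, and so is $\mathbb E\sum_k\varphi(e_k)$.

**Lemma 3.3.** $\mathbb EL+(1-\varepsilon)I\le V(i)+\beta\Theta$.

**Proof.** A downward reset does not increase $V(j,\cdot)$. By (3.1), an upward reset to $b_k$ increases it by at most $\beta\varphi(b_k)$, and $V(i,b_0)\le V(i)+\beta\varphi(b_0)$. Iterate (3.2) and use $V\ge0$. $\square$

It remains to show that $\Theta$ is small and that $I$ is not much smaller than $\Phi$. Both facts come from (3.4).

Let $C_k:=S_k+S_{k+1}+\cdots$. Put $Q_k:=a(C_k)$ if segment $k$ exists, and $Q_k:=0$ otherwise. Let $\mathcal F_k$ be the history up to and including the decision to begin segment $k$, but before $b_k$ is drawn. If there is no such segment, $\mathcal F_k$ is the whole history. Since $Q_k$ is nonincreasing,

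$$Z_k:=\mathbb E[Q_k\mid\mathcal F_k]$$

is a nonnegative supermartingale, and $Z_k\le\mathbb E[a(C)\mid\mathcal F_k]$. After a reset the process starts afresh. So if segment $k$ begins in state $j$, then (3.4) gives

$$\rho_k:=\rho(j)=\psi(Z_k/B).\tag{3.5}$$

**Lemma 3.4.** $B\Theta\le K\varepsilon^{-3}B^{-1/\gamma}\Phi$.

**Proof.** For $l\ge1$ put

$$x_l:=B\big(w_{l-1}+\tfrac35\Delta_l\big),\qquad y_l:=B\big(w_{l-1}+\tfrac45\Delta_l\big),\qquad M_l:=\mathbb E\big[a(C);\,a(C)>Bw_{l-1}\big].$$

Let $U_l$ be the number of $k\ge1$ with $Z_{k-1}<x_l$ and $Z_k>y_l$. Doob's maximal inequality, applied to the submartingale $(\mathbb E[a(C)\mid\mathcal F_k]-x_l)^+$, gives $\mathbb P(U_l\ge1)\le M_l/(y_l-x_l)$. A nonnegative supermartingale that is below $x_l$ exceeds $y_l$ later with conditional probability at most $x_l/y_l$. Hence

$$\mathbb EU_l\le\frac{y_lM_l}{(y_l-x_l)^2},\qquad\text{and so}\qquad Bw_{l+1}\,\mathbb EU_l\le K\varepsilon^{-2}M_l.\tag{3.6}$$

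Suppose segment $k\ge1$ begins with an upward reset from level $l$ to level $l'$. Segment $k-1$ began at a level at most $l$, so $\rho_{k-1}<l+\frac35$. There are two cases.

- If $l'=l+1$, then $\rho_{k-1}<l'-\frac25$ and $\rho_k>l'-\frac15$. By (3.5), $k$ is counted in $U_{l'}$.
- If $l'\ge l+2$, then $\rho_{k-1}<l'-\frac75$ and $\rho_k>l'-\frac35$. So $k$ is counted in $U_{l'-1}$.

Since $\varphi(b_k)\le t_{l'}w_{l'}$, the sum of $\varphi(b_k)$ over these segments is at most $\sum_{l\ge1}t_{l+1}w_{l+1}U_l$.

Next suppose that $b_0=t_l$ with $l\ge1$. Then $\rho_0>l-\frac35$, and so $\frac25B\Delta_l\le Z_0-Bw_{l-1}\le M_l$. Hence $B\varphi(b_0)\le K\varepsilon^{-1}t_lM_l$. If $b_0=t_0$, then $\varphi(b_0)=0$. Together with (3.6) this gives

$$B\Theta\le K\varepsilon^{-2}\sum_{l\ge1}t_{l+1}M_l=K\varepsilon^{-2}\,\mathbb E\Big[a(C)\sum_{l\ge1:\ Bw_{l-1}<a(C)}t_{l+1}\Big].$$

For $l$ in the last sum, $w_{l+1}\le(\lambda D)^2w_{l-1}<16D^4a(C)/B\le a(C)$. So $t_{l+1}<C$, and (1.4) yields

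$$t_{l+1}\le C\big(Dw_{l+1}/a(C)\big)^{1/\gamma}.$$

Consecutive $w_l$ have ratio at least $1+\varepsilon$. The sum is therefore at most $K\varepsilon^{-1}B^{-1/\gamma}C$. Finally, $\mathbb E[Ca(C)]\le2D\Phi$. $\square$

**Lemma 3.5.**

$$\Phi\le\lambda(1+\varepsilon)^{4D}I+K\varepsilon^{-2\gamma-2}B\big[\Theta+(\lambda^{-R}+N^{-1/2})I\big].$$

**Proof.** If segment $k$ ends with a downward reset, then by (3.3)

$$\varphi(b_{k+1})\le b_{k+1}a(b_{k+1})\le\lambda^{-R}e_ka(e_k)\le\tfrac12\varphi(e_k).$$

Summing lemma 2.1 (i) over the segments, we get

$$\mathbb E\sum_k\varphi(e_k)\le\Theta+\tfrac12\mathbb E\sum_k\varphi(e_k)+\lambda I.$$

With lemmas 2.1 (ii) and 2.2 (ii) it follows that

$$\mathbb E\sum_k[\varphi(e_k)+\varphi(S_k)]\le K(I+\Theta),\qquad\Omega:=\mathbb E\sum_k\Lambda_k\le K\varepsilon^{-\gamma-1}N^{-1/2}(I+\Theta).\tag{3.7}$$

Since $x+y\le\max\{(1+\varepsilon)x,(1+1/\varepsilon)y\}$, we have

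$$\varphi(C_k)-\varphi(C_{k+1})=\int_0^{S_k}a(x+C_{k+1})\,dx\le(1+\varepsilon)^{2D}\varphi(S_k)+K\varepsilon^{-\gamma}S_kQ_{k+1}.$$

The variable $S_k$ is $\mathcal F_{k+1}$-measurable. Summing over $k$ and using lemma 2.2 (i), we obtain

$$\Phi\le\lambda(1+\varepsilon)^{4D}(I+\Omega)+K\varepsilon^{-\gamma}\,\mathbb E\sum_kS_kZ_{k+1}.\tag{3.8}$$

If segment $k$ is the last one, then $Z_{k+1}=0$.

If it ends with a downward reset from level $l$, then (3.3) and (3.5) give $Z_{k+1}\le Bw_{l-R+1}\le B\lambda^{1-R}a(e_k)$. By (1.5),

$$S_kZ_{k+1}\le KB\lambda^{-R}[\varphi(S_k)+\varphi(e_k)].$$

If it ends with an upward reset to level $l'$, then $Z_{k+1}\le Bw_{l'+1}\le KBw_{l'}$. The clock of segment $k$ has not reached level $l'$, so $S_k<H_{l'}$. Hence $S_k\le(1+\varepsilon)t_{l'}+\Lambda_k/\Delta_{l'}$, and

$$S_kZ_{k+1}\le KB[\varphi(b_{k+1})+\varepsilon^{-1}\Lambda_k].$$

Substitute these bounds in (3.8) and apply (3.7). $\square$

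## 4. Nearly Optimal Strategies with Bounded Memory

**Theorem 4.1.** For a weight $a$ the following statements are equivalent.

(i) The weight is doubling.

(ii) The pair $(2,\kappa)$ is sufficient for some $\kappa>0$.

(iii) For every $\varepsilon\in(0,\frac12)$ there is an $m$ such that $(m,1-\varepsilon)$ is sufficient.

(iv) Some pair $(m,\kappa)$ is sufficient.

If (i) holds, then $\kappa$ in (ii) can be chosen to depend only on $D$, and in (iii) one can take $m\le\varepsilon^{-K}$.

**Proof.** Clearly (ii) and (iii) each imply (iv). In parts 1 to 3 we derive (ii) and (iii) from (i). In part 4 we derive (i) from (iv).

*Part 1. Choice of the parameters.* We choose the parameters so that, in every truncated model and for every initial state,

$$(1-\varepsilon)I-\beta\Theta\ge\kappa'\Phi\tag{4.1}$$

with a constant $\kappa'>0$.

For (ii), take $\varepsilon=\frac14$, $\lambda=4D$, $N=R=1$ and $\alpha=\beta=K$. There are then two memory states. Lemmas 3.5 and 3.4 give

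$$\Phi\le K_1B(I+\Theta),\qquad\Theta\le K_2B^{-1-1/\gamma}\Phi,$$

where $K_1$ and $K_2$ depend only on $D$. So (4.1) holds with

$$\kappa'=\frac3{4K_1B}-(1+\beta)K_2B^{-1-1/\gamma}.$$

This is positive for a sufficiently large $B$ that depends only on $D$.

For (iii), let $\varepsilon$ be small. Take $\lambda=1+\varepsilon$ and $B=\max\{16D^4,\varepsilon^{-\gamma(2\gamma+6)}\}$. Let $R$ and $N$ be the least positive integers with

$$\lambda^{-R}\le\varepsilon^{2\gamma+3}/B,\qquad N^{-1/2}\le\varepsilon^{2\gamma+3}/B .$$

Then $\lambda^R\ge4D$, $N\ge\varepsilon^{-\gamma-4}$ and $(R+1)N\le\varepsilon^{-K}$. We take $\alpha=1+K\varepsilon$ and $\beta=K\varepsilon^{-\gamma-1}$.

By lemma 3.4, both $\varepsilon^{-2\gamma-2}B\Theta$ and $\beta\Theta$ are at most $K\varepsilon\Phi$. Lemma 3.5 then gives $\Phi\le(1+K\varepsilon)I+K\varepsilon\Phi$. So (4.1) holds with $\kappa'=1-K\varepsilon$.

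*Part 2. Removal of the truncation.* Let $\rho^{(n)}$ solve (3.4) in the $n$-th truncated model. By lemma 3.3 and (4.1), the corresponding strategy satisfies, in that model,

$$\mathbb E_i[L+\kappa'\varphi(C)]\le V(i).\tag{4.2}$$

Since $a(C)\le2D\varphi(C)/\delta$, it follows from (3.4) that $\rho^{(n)}(i)$ is bounded in $n$ for each $i$. So along a subsequence $\rho^{(n)}$ converges pointwise to a finite function $\rho$ on $E'$.

The left side of (4.2) is a sum over all finite sequences of pairs of a state and a reading. Each term is the probability that the process begins with that sequence, multiplied by the nonnegative increment of $L+\kappa'\varphi(C)$ at its last step. Since $\chi$ and $\zeta$ are continuous, each term converges to the corresponding term for $\sigma_\rho$ in the original model. By Fatou's lemma, $\sigma_\rho$ satisfies (4.2) in the original model for all $i\in E'$. Outside $E'$ we define it arbitrarily.

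Apply this to the loss function $\alpha q$, and put $\kappa:=\kappa'/\alpha$. We obtain a strategy $\sigma$ with $(R+1)N$ memory states and

$$\mathbb E_{i,\sigma}[L+\kappa\varphi(C)]\le\mathbb E_{i,\pi}[L+\varphi(C)]\quad\text{for all }i\text{ and }\pi.\tag{4.3}$$

For the second choice of parameters, $\kappa\ge1-K\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/K$ gives the constants stated in (iii).

*Part 3. Rewards.* We translate the rewards, as in section 5 of [8]. The function $u$ of (1.1) satisfies $u(i)\ge r^+(i,d)+\sum_jp(j|i,d)u(j)$. Therefore

$$q(i,d):=u(i)-r(i,d)-\sum_jp(j|i,d)u(j)\ge0 .$$

The expected loss in the first $n$ steps equals $u(i)-\mathbb E_{i,\pi}u(X_n)$ minus the expected reward in these steps. Hence $\mathbb E_{i,\pi}L\le u(i)-v(i,\pi)$. By (1.2), equality holds if $T$ is almost surely finite.

If the right side of (1.3) is $-\infty$, there is nothing to prove. Otherwise both sides of (4.3) are finite. Then $T$ is almost surely finite under $\sigma$, and (4.3) implies (1.3).

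*Part 4. Necessity.* Let $(m,\kappa)$ be sufficient and let $n\ge8m$ be an integer. In example 1.1 take $\theta=2a(n)$, and let $\pi$ take action 2 for the first time at the $n$-th step. For small $\eta$, the right side of (1.3) is at least $a(n)\mathbb E_\pi T\ge na(n)/2$. So the strategy $\sigma$ of (1.3) satisfies

$$\mu:=\mathbb E_\sigma T\ge n/4\ge2m,\qquad\kappa\,\mathbb E_\sigma\varphi(T)\le2a(n)\mu .$$

Under $\sigma$ the register is a Markov chain. One of its states is visited at least $\mu/m$ times on average. Given that this state is reached, the number of visits is geometric with mean at least $\mu/m$. Since $2n\le8\mu$ and $m/\mu\le\frac12$, we get

$$\mathbb E_\sigma(T-2n)^+\ge\frac\mu m\Big(1-\frac m\mu\Big)^{2n}\ge\frac\mu m\,4^{-8m}.$$

But $\varphi(T)\ge a(2n)(T-2n)^+$. Hence $a(2n)\le2m4^{8m}\kappa^{-1}a(n)$ for all integers $n\ge8m$. As $a$ is nondecreasing and $a(0)>0$, it is doubling. $\square$

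**Corollary 4.2.** Let $k>1$ and $0<\varepsilon<\frac12$. There is a constant $K_k$, depending only on $k$, such that every model has a strategy $\sigma$ with at most $\varepsilon^{-K_k}$ memory states and

$$\mathbb E_{i,\sigma}C^k\le(1+\varepsilon)\inf_\pi\mathbb E_{i,\pi}C^k\quad\text{for all }i\in E.$$

With two memory states, the same holds with the factor $K_k$ in place of $1+\varepsilon$.

This is theorem 4.1 for $r\equiv0$ and the weight given in section 1.

The next theorem shows that the number of bits in theorem 4.1 (iii) has the right order of magnitude. Its proof is a discrete form of the bound of Aldous and Shepp [1] for phase type distributions.

**Theorem 4.3.** If $(m,\kappa)$ is sufficient for the weight $a(t)=\lfloor t\rfloor+1$, then $\kappa\le m/(m+1)$.

**Proof.** Consider a strategy with $m$ memory states in example 1.1. Let $\mu_x$ be the expected number of visits to memory state $x$, and let $h_x$ be the expected lifetime from $x$. Number the memory states so that $h_1\le\dots\le h_m$.

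From the first entrance into $\{1,\dots,x\}$, the expected remaining lifetime is at most $h_x$. So $\mu_1+\dots+\mu_x\le h_x$. With $\mu=\sum_x\mu_x$ we find

$$\mathbb E\varphi(T)=\mathbb E\sum_{n<T}(T-n)=\sum_x\mu_xh_x\ge\tfrac12\Big(\mu^2+\sum_x\mu_x^2\Big)\ge\tfrac12\Big(1+\frac1m\Big)\mu^2 .$$

Hence the left side of (1.3) is at most $\theta^2/(2\kappa(1+1/m))$. For integer $\theta$, stopping at step $\theta$ makes the right side tend to $\theta(\theta-1)/2$ as $\eta\to0$. Now let $\theta\to\infty$. $\square$

**Remark 4.4.** Randomization cannot be omitted. In the same example, a deterministic strategy with $m$ memory states either takes action 2 within $m$ steps or never takes it. The left side of (1.3) is then at most $\max\{\theta m,\ \theta/\eta-\kappa/\eta^2\}$. So (1.3) fails for large $\theta$ and small $\eta$.

**Remark 4.5.** The function $\rho$ comes from a fixed point theorem, so the proof gives no efficient method for computing $\sigma$. The best exponent in the bound $m\le\varepsilon^{-K}$ is also left open.

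## 5. Liapunov Functions and Successive Approximations

In this section $c\equiv1$, $k\ge2$ is an integer, and

$$a_n:=\binom{n+k-1}{k-1},\qquad a(t):=a_{\lfloor t\rfloor},\qquad\text{so that}\qquad\varphi(T)=\binom{T+k-1}k .$$

This weight is doubling with $D=2^{k-1}$.

A strategy with two memory states defines a substochastic matrix $P$ on $\hat E:=E\times\{1,2\}$. Following [8], we call finite nonnegative functions $\ell_1,\dots,\ell_k$ *Liapunov functions* for $P$ (with unit rewards) if

$$\ell_1\ge1+P\ell_1,\qquad\ell_j\ge\ell_{j-1}+P\ell_j\quad(j=2,\dots,k).\tag{5.1}$$

If each of the matrices $P_0,P_1,\dots$ satisfies (5.1), then iteration gives, as in theorem 3.1 of [8],

$$\sum_{n\ge0}a_nP_0\cdots P_{n-1}1\le\ell_k.\tag{5.2}$$

When the Liapunov inequalities are required for all decision rules, the converse in [8] needs a slightly higher moment (counterexample 3.2 and corollary 3.4 there). When only one rule is required, a single bit gives an exact converse.

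**Theorem 5.1.** The following statements are equivalent.

(i) For each $i\in E$ there is a strategy $\pi$ with $\mathbb E_{i,\pi}T^k<\infty$.

(ii) Some strategy with two memory states has Liapunov functions $\ell_1,\dots,\ell_k$ on $\hat E$.

In that case they can be chosen so that

$$\min_x\ell_k(i,x)\le K_k\inf_\pi\mathbb E_{i,\pi}\varphi(T)\quad\text{for all }i\in E,$$

where $K_k$ depends only on $k$.

**Proof.** By (5.2), (ii) implies (i).

Assume (i). Let $\sigma$ be the strategy of theorem 4.1 (ii) for $r\equiv0$, and let $P$ be its matrix. The functions

$$\ell_j:=\sum_{n\ge0}\binom{n+j-1}{j-1}P^n1$$

satisfy (5.1) with equality. The mean of $\ell_k(i,\cdot)$ under the initial law of the register is $\mathbb E_{i,\sigma}\varphi(T)$. By (1.3) this is at most $\kappa^{-1}\inf_\pi\mathbb E_{i,\pi}\varphi(T)<\infty$.

Since $\ell_k\ge P\ell_k$, the functions are finite at every pair $(i,x)$ that can be reached from some initial state. For each $i$ at least one of the two pairs can be reached. If the other cannot, redefine $\sigma$ there as a copy of the reachable one. The functions are then finite on all of $\hat E$. $\square$

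This makes the method of [8] available in models that are not strongly convergent. Consider the model on $\hat E$ in which an action consists of an element of $A$ together with a law for the next value of the register, given the next state. The rewards are those of the original model. A *submodel* is obtained by restricting the actions in each state of $\hat E$. We write $\hat v$ for its value function and $\hat v_n$ for its $n$-th successive approximation with scrap function 0.

**Theorem 5.2.** Let $|r|\le1$, and suppose that statement (i) of theorem 5.1 holds. For every $\eta>0$ there is a submodel in which all decision rules have common Liapunov functions $\ell_1,\dots,\ell_k$, and in which

$$|\hat v_n-\hat v|\le\frac{\ell_k}{a_n},\qquad\max_x\hat v(i,x)\ge v(i,\pi)-\eta\,\mathbb E_{i,\pi}\varphi(T)\quad\text{for all }i\text{ and }\pi.$$

**Proof.** Apply theorem 4.1 (ii) to the rewards $r/\eta$. This gives a strategy $\sigma$ with

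$$v(i,\sigma)-\kappa\eta\,\mathbb E_{i,\sigma}\varphi(T)\ge v(i,\pi)-\eta\,\mathbb E_{i,\pi}\varphi(T).$$

For each $i$ the right side is finite for some $\pi$, and $v(i,\sigma)\le u(i)$. So $\mathbb E_{i,\sigma}\varphi(T)<\infty$.

Construct $\ell_1,\dots,\ell_k$ as in the previous proof, and retain exactly those actions that satisfy (5.1). The actions of $\sigma$ are retained, which gives the second inequality.

By (5.2), under any Markov strategy of the submodel, the expected absolute reward from time $n$ onwards is at most $\sum_{s\ge n}\mathbb P(T>s)\le\ell_k/a_n$. This gives the first inequality. $\square$

So the return of any strategy whose lifetime has a finite $k$-th moment can be matched, to any accuracy, in a strongly convergent submodel. In that submodel successive approximations converge at rate $n^{1-k}$.

## 6. A Model in which Two Memory States Suffice but One Does Not

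We construct a model with two actions and $c\equiv1$ that satisfies statement (i) of theorem 5.1 for $k=2$. In one of its states, every randomized stationary strategy has $\mathbb ET^2=\infty$. By (5.2), no decision rule on $E$ itself has a Liapunov function of order 2. So the number two cannot be lowered in theorem 4.1, corollary 4.2 or theorem 5.1.

Let $n$ be large and $h\ge n^3$. A *corridor* of height $h$ has cells $0,1,\dots,h$ and is entered at cell 0. In each cell below $h$, one action moves one cell up and the other moves one cell down. Moving down from cell 0 leaves the corridor. From cell $h$ the process makes a forced tour of $h$ steps. After the tour it ends with probability $1/n$, and otherwise it is in cell $h-1$.

We use the inequality of Carne [5] and Varopoulos [17]. If a nearest neighbour chain $\tilde P$ on a graph is reversible with respect to a positive measure $\nu$, then

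$$\tilde P^s(x,y)\le2\sqrt{\nu(y)/\nu(x)}\,\exp\big(-\operatorname{dist}(x,y)^2/2s\big).\tag{6.1}$$

**Lemma 6.1.** Under a randomized stationary strategy, let $T'$ be the time spent in the corridor, and let $\omega$ be the probability that the corridor is not left through cell 0. There is an absolute constant $n_0$ such that, for $n\ge n_0$,

$$\mathbb ET'^2\ge\tfrac15\,\omega\,(nh)^2 .$$

**Proof.** Put $M:=nh$. We may assume that $T'$ is almost surely finite. Then $\omega$ is at most the probability of reaching cell $h$.

Let $p_1$ be the probability of reaching cell $h$ within $M$ steps. Let $p_2$ be the probability, from cell $h-1$, of leaving within $M$ steps without visiting cell $h$.

Apply (6.1) to the birth and death chain on $\{-1,\dots,h\}$ that follows the strategy and is reflected at both ends. Use it from $0$ to $h-1$ and from $h-1$ to $0$, and multiply. The measure $\nu$ cancels, and we get

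$$p_1p_2\le4M^2\exp\big(-(h-1)^2/M\big)\le4M^2\exp\big(-\sqrt M/4\big)\le M^{-4}$$

for large $n$. By continuity this also holds if some action has probability zero. So at least one of $p_1$ and $p_2$ is at most $M^{-2}$.

If $p_1\le M^{-2}$, then $\omega\le\mathbb P(T'\ge M)+M^{-2}$.

If $p_2\le M^{-2}$, then each tour is followed, with probability at least $(1-\frac1n)(1-M^{-2})$, by another tour or by at least $M$ further steps in the corridor. Since $n$ tours take $M$ steps, we have for large $n$

$$\mathbb P(T'\ge M)\ge\omega\big(1-\tfrac1n\big)^n\big(1-M^{-2}\big)^n\ge\omega/4 .$$

In both cases $\omega M^2\le4M^2\,\mathbb P(T'\ge M)+1\le5\,\mathbb ET'^2$. $\square$

**Counterexample 6.2.** For $n\ge n_0$, *block* $n$ consists of stages $l=1,\dots,n^2+1$. Put $h_l:=2^ln^3$. For $l\le n^2$, stage $l$ is a corridor of height $h_l$. On leaving it, the process enters stage $l+1$ with probability $\frac14$, and otherwise it ends. The last stage is a forced path of $nh_{n^2+1}$ steps, after which the process ends. From an initial state $i_0$, the process enters stage 1 of block $n$ with probability proportional to $n^{-9}$.

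Consider a randomized stationary strategy in block $n$. Let $\omega_l$ be the probability $\omega$ of lemma 6.1 for stage $l$, and put $\omega_{n^2+1}:=1$. The square of the lifetime is at least the sum of the squares of the times spent in the stages. So its expectation is at least

$$\sum_l4^{1-l}\prod_{j<l}(1-\omega_j)\cdot\tfrac15\,\omega_l\,4^ln^8=\tfrac45n^8 .$$

Since $\sum_nn^{-9}n^8=\infty$, we have $\mathbb E_{i_0}T^2=\infty$.

Now consider the strategy that, in each corridor, goes straight up, makes one tour and goes straight down. It spends at most $3h_l$ steps in corridor $l$. In block $n$ it enters stage $l$ with probability $4^{1-l}(1-\frac1n)^{l-1}$. So the second moment of its lifetime in that block is at most

$$\sum_{l\le n^2}4^{1-l}\big(1-\tfrac1n\big)^{l-1}(6h_l)^2+4^{-n^2}e^{-n}\big((n+3)h_{n^2+1}\big)^2=O(n^7).$$

Since $\sum_nn^{-9}n^7<\infty$, this strategy has $\mathbb E_{i_0}T^2<\infty$. From any other state, always moving down gives a bounded lifetime. So statement (i) of theorem 5.1 holds for $k=2$, and the counterexample is complete.

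## References

[1] Aldous, D. and L. Shepp, The least variable phase type distribution is Erlang. Stochastic Models 3 (1987), 467–473.

[2] Bäuerle, N. and U. Rieder, More risk-sensitive Markov decision processes. Math. Oper. Res. 39 (2014), 105–120.

[3] Brázdil, T., K. Chatterjee, V. Forejt and A. Kučera, Trading performance for stability in Markov decision processes. Proc. LICS 2013; arXiv:1305.4103.

[4] Burkholder, D.L., Distribution function inequalities for martingales. Ann. Probab. 1 (1973), 19–42.

[5] Carne, T.K., A transmutation formula for Markov chains. Bull. Sci. Math. 109 (1985), 399–405.

[6] Garsia, A.M., On a convex function inequality for martingales. Ann. Probab. 1 (1973), 171–174.

[7] Hansen, K.A., R. Ibsen-Jensen and A. Neyman, Stochastic games with limited public memory. arXiv:2505.02623 (2025).

[8] Hee, K.M. van, A. Hordijk and J. van der Wal, Successive approximations for convergent dynamic programming. Eindhoven, April 1977.

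[9] Hordijk, A., Dynamic programming and Markov potential theory. Mathematical Centre Tracts 51, Amsterdam, 1974.

[10] Howard, R.A. and J.E. Matheson, Risk-sensitive Markov decision processes. Management Sci. 18 (1972), 356–369.

[11] Iancu, D.A., M. Petrik and D. Subramanian, Tight approximations of dynamic risk measures. Math. Oper. Res. 40 (2015), 655–682; arXiv:1106.6102.

[12] Kiefer, S., R. Mayr, M. Shirmohammadi and P. Totzke, Büchi objectives in countable MDPs. Proc. ICALP 2019.

[13] Marthe, A., A. Garivier and C. Vernade, Beyond average return in Markov decision processes. Proc. NeurIPS 2023; arXiv:2310.20266.

[14] Mayr, R. and E. Munday, Strategy complexity of point payoff, mean payoff and total payoff objectives in countable MDPs. arXiv:2203.07079 (2022).

[15] Morris, R., Counting large numbers of events in small registers. Comm. ACM 21 (1978), 840–842.

[16] Ornstein, D., On the existence of stationary optimal strategies. Proc. Amer. Math. Soc. 20 (1969), 563–569.

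[17] Varopoulos, N.Th., Long range estimates for Markov chains. Bull. Sci. Math. 109 (1985), 225–252.
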